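# Verified Synthetic Data in Linear Regression: Exact Risk at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be improved by training it on those of its own outputs that pass a verifier. Sheen and Zhou (2026) analyzed this procedure in Gaussian linear regression. They found the order of the risk in four regimes, under conditions that can require polynomially more accepted samples than updated coordinates. For the same estimator and the same conditional risk, we prove a single formula that covers all regimes and has the exact leading constant. With $s$ updated coordinates and $m$ generated samples, it applies once the expected number of accepted samples exceeds both $(1+\gamma)s$, for any fixed $\gamma>0$, and a power of $\log m$. In particular, their rate holds without a remainder term at an accepted sample size that is optimal up to an additive polylogarithmic term. We then show that the bias term of this rate can be removed by a step size computed from the training residuals. Finally, full fine-tuning that accepts about $2d$ samples in dimension $d$ multiplies the pre-training risk by $(2\pi/3+o(1))(d/m)^2$. No procedure with one round of $m$ verifier queries has a better order.

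**Keywords:** Synthetic data, Verification, Fine-tuning, Exact risk, Sample complexity.

## 1 Introduction

When labels are scarce and answers are easy to check, a model can supply its own training data. It proposes responses, a verifier discards the inaccurate ones, and the model is refitted on the rest (Zelikman et al., 2022). Without a verifier, repeating this process can degrade the model (Shumailov et al., 2024). With a strict verifier, most proposals are lost. A theory of the procedure should therefore cover the case in which few samples survive.

Sheen and Zhou (2026) studied a linear model of this procedure. A least squares estimator of $\beta^*\in\mathbb R^d$, fitted on $n$ real samples, labels $m$ new covariates with added noise of scale $\tilde\sigma$. A response is accepted if it lies within $\delta$ of the true regression value, and $s\le d$ coordinates are refitted on the accepted samples. Their main result gives the order of the excess risk in four regimes. With $p=\min(1,\delta/\sqrt{\tilde\sigma^2+d/n})$, it requires

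$$
mp\gtrsim\Big(1+\frac{d}{n(\tilde\sigma^2+\delta^2)}\Big)(s+\log m)(\log m)^{7/2}.\tag{1}
$$

The first factor can be as large as $p^{-2}$. When $s<d$, their upper and lower bounds also differ by a remainder, and the conditions that absorb it force $m\gtrsim d$.

This leaves three questions. How many accepted samples are needed? What is the value of the risk, beyond its order? Can the verifier's answers be used more efficiently? The following theorem answers the first two, and Section 5 addresses the third.

**Theorem 1.1 (Informal Exact Risk).** *Let $b$ and $f$ be the parts of the pre-training error that the updated coordinates can and cannot correct. Let $M$ be the expected number of accepted samples. Put $\theta=\tilde\sigma^2/(\tilde\sigma^2+\|f\|^2+\nu)$, where $\nu$ is an explicit variance that is close to $\delta^2/3$ for a strict verifier. If $M\ge(1+\gamma)s$ and $M\gg(\log m)^4$, then, with high probability over the covariates, the excess risk is $1+o(1)$ times the average over the pre-training error of*

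$$
\underbrace{(1-\theta)^2\|b\|^2}_{\text{bias}}+\underbrace{\frac{(1-\theta)(s\tilde\sigma^2+\theta\|b\|^2)}{M-s}}_{\text{variance}}.
$$

The formula needs no ordering of $\delta$, $\tilde\sigma$ and $\sqrt{d/n}$, and it covers both partial and full fine-tuning. The first factor in (1) reflects the conditioning of the accepted covariates. It can be avoided because verification distorts the covariates in only one direction, which we eliminate from the least squares problem exactly.

### 1.1 Contributions

- **Exact risk.** We determine the risk at the realized covariates up to an explicit vanishing relative error (Theorems 3.1 and 3.2). The failure probability is the same as in Sheen and Zhou (2026).
- **Optimal sample condition.** Their rate holds without a remainder whenever $mp\ge C(s+(\log m)^{9/2})$. If $mp\le cs$, post-training does not improve the order of the risk (Corollary 3.3).
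- **Removal of the bias.** Rescaling the update by one observable scalar gives a risk bound with no bias term (Theorem 5.1).
- **Optimal tuning.** Full fine-tuning with about $2d$ accepted samples is minimax rate optimal among all one-round procedures (Theorems 5.2 and 5.3). This tuning lies outside the range (1).

### 1.2 Related Work

**Verified retraining.** The closest work is Sheen and Zhou (2026), and we know of no later improvement of its bounds. We take from it the model, the estimator, the factor $\theta$, and the second moment and subgaussian properties of one accepted sample, which we rederive in Appendix B. That paper also finds the leading constant of the bias under full fine-tuning as $\delta/\tilde\sigma\to0$. Yi et al. (2026) expand the one-round error for a possibly biased verifier and a synthetic design that repeats orthonormal vectors. Feng et al. (2025) and El Firdoussi et al. (2025) treat classification.

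**Exact risk after selection.** Kolossov et al. (2023) and Dohmatob et al. (2025) compute limiting errors after data selection when dimension and sample size grow proportionally. Our formula is nonasymptotic, allows the accepted fraction to vanish, and holds conditionally on the covariates. The denominator $M-s$ is familiar from Gaussian regression without selection (Breiman and Freedman, 1983). Separating one distinguished direction from its Gaussian complement is a standard device; see Chandrasekher et al. (2023).

**Rescaling and quantization.** Goldberger (1981) showed that, under joint normality, selection on the response multiplies the least squares slopes by a scalar. Greene (1983) corrected such factors by the method of moments, and Theorem 5.1 follows that idea. Theorem 5.3 uses the cell counting argument for oversampled quantization of Thao and Vetterli (1996).

### 1.3 Organization

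Section 2 defines the model, Section 3 states the main results, and Section 4 outlines their proof. Section 5 treats bias removal and tuning, and Section 6 concludes. The appendices contain complete proofs.

### 1.4 Notation

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and set $k=d-s$ and $\ell=\log m$. We assume $m\ge8$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the subexponential and subgaussian norms. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed numbers $c_\lambda,C_\lambda,C_G,\gamma,c_1$ introduced below.

## 2 Problem Setting

### 2.1 Pre-Training and Verification

We observe $Y_{\rm pre}=X_{\rm pre}\beta^*+\varepsilon_{\rm pre}$. The $n$ rows of $X_{\rm pre}$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\varepsilon_{\rm pre}\sim\mathcal N(0,I_n)$ is independent of them. Downstream covariates follow $\mathcal N(0,\Sigma_1)$. The eigenvalues of $\Sigma$ and $\Sigma_1$ lie in $[c_\lambda,C_\lambda]$.

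Let $\hat\beta^{\rm pre}$ be the least squares estimator and $\Delta=\beta^*-\hat\beta^{\rm pre}$. Given $X_{\rm pre}$, we have $\Delta\sim\mathcal N(0,\Gamma/n)$, where $\Gamma=(X_{\rm pre}^\top X_{\rm pre}/n)^{-1}$. Let $\Omega_{\rm pre}$ be the event that the eigenvalues of $\Gamma^{-1}$ lie in $[c_\lambda/2,2C_\lambda]$. For $n\ge Cd$, it has probability at least $1-2e^{-cn}$ (Vershynin, 2018). **Throughout, we fix $X_{\rm pre}\in\Omega_{\rm pre}$ and condition on it.** The pre-training risk is then $R_{\rm pre}=\operatorname{tr}(\Sigma_1\Gamma)/n\asymp d/n$.

Let $0<\tilde\sigma,\delta<\infty$. For $i\le m$, draw $\tilde x_i\sim\mathcal N(0,\Sigma_1)$ and $\varepsilon_i\sim\mathcal N(0,\tilde\sigma^2)$, independently of each other and of $\Delta$. Set

$$
\tilde y_i=\tilde x_i^\top\hat\beta^{\rm pre}+\varepsilon_i,\qquad
\xi_i=\tilde y_i-\tilde x_i^\top\beta^*=\varepsilon_i-\tilde x_i^\top\Delta,\qquad
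\mathbb I_i=\mathbf 1\{|\xi_i|\le\delta\}.
$$

The number of accepted samples is $N=\sum_i\mathbb I_i$, and $\tilde X$ is the matrix of all $m$ covariates.

### 2.2 Post-Training Estimator

Fix a set $S$ of $s$ active coordinates, and let $G=\sum_i\mathbb I_i\tilde x_{i,S}\tilde x_{i,S}^\top$. On $\Omega_{\rm post}=\{\lambda_{\min}(G/m)\ge m^{-C_G}\}$, the estimator $\hat\beta^{\rm post}$ minimizes $\sum_i\mathbb I_i(\tilde y_i-\tilde x_i^\top\beta)^2$ subject to $\beta_{-S}=\hat\beta^{\rm pre}_{-S}$. Otherwise $\hat\beta^{\rm post}=\hat\beta^{\rm pre}$.

This is the extended estimator of Sheen and Zhou, who allow any fixed $C_G\ge2$. We take $C_G\ge3$, because in our larger parameter range a smaller exponent can discard typical Gram matrices. Under (1), the results of Section 3 also hold for $2\le C_G<3$ (Remark C.3).

### 2.3 Excess Risk

With the frozen coordinates fixed, prediction error is minimized at $\beta_S^{\rm corr}=\beta_S^*+\Sigma_{1,SS}^{-1}\Sigma_{1,S,-S}\Delta_{-S}$. Define the loss and the excess risk by

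$$
L=\|\Sigma_{1,SS}^{1/2}(\hat\beta^{\rm post}_S-\beta_S^{\rm corr})\|^2,\qquad \mathcal E=\mathbb E[L\mid\tilde X].
$$

In the notation of Sheen and Zhou, $\mathcal E=R_1-\sigma_1^2-\operatorname{Var}_{-S}$.

Let $\Sigma_{1,-S|S}$ be the Schur complement of $\Sigma_{1,SS}$ in $\Sigma_1$, and put

$$
z_i=\Sigma_{1,SS}^{-1/2}\tilde x_{i,S},\qquad b=\Sigma_{1,SS}^{-1/2}(\Sigma_1\Delta)_S,\qquad f=\Sigma_{1,-S|S}^{1/2}\Delta_{-S}.
$$

Let $z_i'\in\mathbb R^k$ be the whitened residual of $\tilde x_{i,-S}$ given $\tilde x_{i,S}$. Then $(z_i,z_i')$ is standard normal and $\tilde x_i^\top\Delta=b^\top z_i+f^\top z_i'$. The vector $(b,f)$ is centered Gaussian with covariance between $cI_d/n$ and $CI_d/n$. Collect the accepted $z_i^\top$ in a matrix $Z$ and the accepted $\varepsilon_i$ in a vector $\boldsymbol\varepsilon$. Then

$$
L=\|(Z^\top Z)^{-1}Z^\top\boldsymbol\varepsilon-b\|^2\ \text{ on }\Omega_{\rm post},\qquad L=\|b\|^2\ \text{ otherwise}.\tag{2}
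$$

## 3 Main Results

### 3.1 Exact Risk

For a given $\Delta$, define

$$
\sigma_\xi^2=\tilde\sigma^2+\|b\|^2+\|f\|^2,\qquad h=\delta/\sigma_\xi,\qquad p_\Delta=2\Phi(h)-1,\qquad M=mp_\Delta,
$$

$$
\nu=\sigma_\xi^2\Big(\frac{p_\Delta}{2h\phi(h)}-1\Big),\qquad
\theta=\frac{\tilde\sigma^2}{\tilde\sigma^2+\|f\|^2+\nu},\qquad \omega=1-\theta.
$$

For $M>s$, let

$$
\mathcal R(\Delta)=\omega^2\|b\|^2+\frac{\omega(s\tilde\sigma^2+\theta\|b\|^2)}{M-s}.
$$

Fix $\gamma\in(0,1]$ and $c_1>0$.

**Theorem 3.1 (Exact Risk for a Fixed Pre-Training Error).** *For every $\Delta$ with $M\ge\max\{(1+\gamma)s,C\ell\}$,*

$$
\Big|\frac{\mathbb E[L\mid\Delta]}{\mathcal R(\Delta)}-1\Big|\lesssim\sqrt{\frac{\ell}{M}}.
$$

Since $\Delta$ is arbitrary, this theorem applies to any method of pre-training. The threshold $s$ is sharp. If $M\le(1-\gamma)s$, Markov's inequality shows that $N<s$ with probability at least $\gamma$, and then no update is made.

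Our main theorem conditions on $\tilde X$ and averages over $\Delta$. Since $\mathcal R$ has a pole at $M=s$, the formula is averaged over a set of typical errors. For a sufficiently large constant $C_0$, let

$$
r=\sqrt{R_{\rm pre}}+C_0\sqrt{\ell/n},\qquad
\mathcal D=\{\|b\|^2+\|f\|^2\le r^2\},\qquad
\bar{\mathcal R}=\mathbb E[\mathcal R(\Delta)\mathbf 1_{\mathcal D}].
$$

The smallest value of $M$ on $\mathcal D$ is $M_*=m\{2\Phi(\delta/\sqrt{\tilde\sigma^2+r^2})-1\}$. The risk $\mathcal E$ itself is not truncated.

**Theorem 3.2 (Exact Risk at the Realized Covariates).** *Let $1\le s\le d$ and $M_*\ge\max\{(1+\gamma)s,C\ell^4\}$. With probability at least $1-m^{-c_1}$ over $\tilde X$,*

$$
\Big|\frac{\mathcal E}{\bar{\mathcal R}}-1\Big|\lesssim\Big(\frac{\ell^4}{M_*}\Big)^{1/8}.
$$

*The same bound holds with $\mathbb E L$ in place of $\mathcal E$.*

### 3.2 Risk Rate and the Optimal Sample Condition

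Let $\bar\omega=(k/n+\delta^2)/(\tilde\sigma^2+k/n+\delta^2)$, and recall that $p=\min(1,\delta/\sqrt{\tilde\sigma^2+d/n})$.

**Corollary 3.3 (Risk Rate in All Regimes).** *If $mp\ge C(s+\ell^{9/2})$, then, with probability at least $1-m^{-c_1}$ over $\tilde X$,*

$$
\mathcal E\asymp\frac sn\,\bar\omega^2+\frac{s\,\bar\omega}{mp}\Big(\tilde\sigma^2+\frac1n\Big).\tag{3}
$$

*If instead $mp\le cs$, then $\mathbb EL\gtrsim s/n$.*

Including $\Omega_{\rm pre}$, the probability in both results is at least $1-2e^{-cn}-m^{-c_1}$. The second statement shows that the term $s$ in the sample condition is necessary. For example, when $s=d$, $\tilde\sigma^2=d/n$ and $mp=cd\ll m$, the right side of (3) has order $p^2d/n$, while the risk has order at least $d/n$.

### 3.3 Comparison with the Earlier Bounds

The right side of (3) has the same order as the rate of Sheen and Zhou, as we check in Appendix E.2. Corollary 3.3 therefore recovers their bounds on the total excess risk in all four regimes and removes the remainder for $s<d$. The table lists the required order of $mp$.

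| Regime | Scales | Sheen and Zhou (2026) | Corollary 3.3 |
|---|---|---|---|
| I | $\sqrt{d/n}\lesssim\delta$ | $(s+\ell)\ell^{7/2}$ | $s+\ell^{9/2}$ |
| II | $\delta\lesssim\sqrt{d/n}\lesssim\tilde\sigma$ | $(s+\ell)\ell^{7/2}$ | $s+\ell^{9/2}$ |
| III | $\delta\lesssim\tilde\sigma\lesssim\sqrt{d/n}$ | $\frac{d}{n\tilde\sigma^2}(s+\ell)\ell^{7/2}$ | $s+\ell^{9/2}$ |
| IV | $\tilde\sigma\lesssim\delta\lesssim\sqrt{d/n}$ | $\frac{d}{n\delta^2}(s+\ell)\ell^{7/2}$ | $s+\ell^{9/2}$ |

In Regime IV, and in Regime III with $\delta\asymp\tilde\sigma$, the required number of generated samples falls from $s/p^3$ to $s/p$, apart from logarithms. For $s<d$, the table omits their additional conditions, all of which imply $m\gtrsim d$. Corollary 3.3 allows $m$ to be arbitrarily small relative to $d$.

## 4 Proof Sketch of the Main Results

**Step 1: Isolate one direction.** Acceptance depends on $z_i$ only through $b^\top z_i$. The other $s-1$ columns of the accepted design remain standard Gaussian. After eliminating the first column, we express the loss exactly through scalar sums and chi-square variables.

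**Step 2: Compute the mean.** Each denominator in this expression concentrates in relative error, however small the variance of the first column is. Replacing the denominators by constants leaves a variable whose mean can be computed. This proves Theorem 3.1.

**Step 3: Condition on the covariates when $\delta/\tilde\sigma$ is small.** It suffices to show that conditioning on any event for $\tilde X$ of probability $m^{-c_1}/2$ or more barely changes the mean loss. Such conditioning has relative entropy $O(\ell)$. Each covariate is accepted with probability at most $\delta/\tilde\sigma$, so the accepted sample retains at most this fraction of the entropy. A transport inequality completes the argument.

**Step 4: Condition on the covariates in the remaining case.** Here the bias dominates the extra variance in the distinguished direction. The conditional risk is then close to a quadratic function of independent vectors in a Hilbert space of functions of $\Delta$. We control this function by a martingale inequality. Averaging over the direction of $f$ before taking norms removes the dependence on the number of frozen coordinates.

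## 5 Bias Removal and Optimal Tuning

### 5.1 Extrapolating the Update

The first term of (3) does not decrease with $m$, because least squares moves only a fraction $\theta$ of the way to its target. This fraction depends on the unknown $\Delta$. It can still be estimated, since the residual variance of the post-training regression is $(1-\theta)\tilde\sigma^2$.

Let $\mathrm{RSS}$ be the residual sum of squares on the accepted samples. On $\Omega_{\rm post}\cap\{N>s\}$, define

$$
\hat\omega=\frac{\mathrm{RSS}}{(N-s)\tilde\sigma^2},\qquad
\hat\theta=\max(1-\hat\omega,N^{-1/2}),\qquad
\hat\beta^{\rm ex}=\hat\beta^{\rm pre}+\frac{\hat\beta^{\rm post}-\hat\beta^{\rm pre}}{\hat\theta}.
$$

Otherwise let $\hat\beta^{\rm ex}=\hat\beta^{\rm pre}$. This estimator uses no further data and leaves the frozen coordinates unchanged. Let $L^{\rm ex}$ be its loss.

**Theorem 5.1 (Risk without the Bias Term).** *Under the condition of Theorem 3.1,*

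$$
\mathbb E[L^{\rm ex}\mid\Delta]\lesssim\frac{\omega(s\tilde\sigma^2+\|b\|^2)}{\theta^2M}.
$$

*If $\delta\le\tilde\sigma$ and $mp\ge C(s+\ell^{3/2})$, then*

$$
\mathbb EL^{\rm ex}\lesssim\Big(1+\frac{k}{n\tilde\sigma^2}\Big)^2\frac{s\,\bar\omega}{mp}\Big(\tilde\sigma^2+\frac1n\Big).
$$

The range $\tilde\sigma^2\ge\max(\delta^2,k/n)$ contains every case in which (3) is of smaller order than $s/n$. In this range, extrapolation deletes the first term of (3) and keeps the order of the second.

### 5.2 Optimal Use of One Round of Verification

**Theorem 5.2 (Tuned Full Fine-Tuning).** *Let $s=d$, $d/\ell^4\to\infty$ and $m/d\to\infty$. Choose*

$$
\tilde\sigma^2=R_{\rm pre}\Big(\frac1d+\frac dm\Big)^{1/2},\qquad \delta=\sqrt{2\pi R_{\rm pre}}\,\frac dm.
$$

*Then $M_*=(2+o(1))d$ and, with probability at least $1-m^{-c_1}$ over $\tilde X$,*

$$
\mathcal E=\Big(\frac{2\pi}3+o(1)\Big)\Big(\frac dm\Big)^2R_{\rm pre}.
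$$

*The same formula holds for $\mathbb EL$.*

The value $2d$ comes from the exact formula. Here $\delta$ is asymptotically proportional to $M$, so the leading term of the risk is proportional to $M^2/(M-d)$, which is smallest at $M=2d$.

A *one-round procedure* sees the pre-training data and chooses $m$ triples $(x_i,y_i,\delta_i)$ in any way, possibly at random. It then receives all the decisions $\mathbf 1\{|y_i-x_i^\top\beta^*|\le\delta_i\}$ and returns an estimator $\hat\beta$.

**Theorem 5.3 (Lower Bound for One Round).** *If $m\ge d$, every one-round procedure satisfies*

$$
\sup_{\beta^*}\mathbb E\|\Sigma_1^{1/2}(\hat\beta-\beta^*)\|^2\ge\Big(\frac d{2em}\Big)^2\frac{d\det(\Sigma_1\Gamma)^{1/d}}n\gtrsim\Big(\frac dm\Big)^2R_{\rm pre}.
$$

Thus designing the queries, using the rejected samples, or replacing least squares can improve Theorem 5.2 by at most a constant factor.

## 6 Conclusion

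One formula gives the risk of verified least squares post-training in all regimes, down to accepted sample sizes just above the number of updated coordinates. It leads to a correction for the bias and to a rate optimal tuning. We have not determined the smallest admissible power of $\log m$ or the minimax constant in Section 5.2. Our proofs also rely on Gaussian covariates and concern a single update.

## Appendix A: Probability Tools

We use Bernstein's inequality, Gaussian concentration, and two further standard facts (Vershynin, 2018).

- An $i\times j$ standard Gaussian matrix has smallest singular value at least $\sqrt i-\sqrt j-x$ with probability at least $1-2e^{-cx^2}$.
- If a centered Gaussian vector $y\in\mathbb R^j$ has covariance of order $I_j/n$, then $n\|y\|^2/j$ has bounded moments of every fixed order and exceeds some $c>0$ with probability at least $9/10$.

**Lemma A.1 (Pinelis, 1994, Theorem 4.1).** *For a real martingale $(Y_j)$ with $Y_0=0$ and increments $D_j$, and for $q\ge2$,*

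$$
\big\|\max_j|Y_j|\big\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_j\mathbb E_{j-1}D_j^2\Big)^{1/2}\Big\|_q+q\,\big\|\max_j|D_j|\big\|_q.
$$

The next lemma collects a standard transport inequality and Shearer's inequality; see Boucheron et al. (2013, Chapter 4) for background.

**Lemma A.2 (Entropy Bounds).** *Let $P,Q$ be probability measures and $\mathsf K=\mathrm{KL}(Q\|P)$.*

1. *If $\mathbb E_Pe^{|F|}\le2$, then $|\mathbb E_QF-\mathbb E_PF|\lesssim\sqrt{\mathsf K}+\mathsf K$.*
2. *Let $P$ be a product of $m$ factors, and let the random set $J$ contain each index with probability $u$. The marginals on $J$ satisfy $\mathbb E_J\mathrm{KL}(Q_J\|P_J)\le u\mathsf K$.*

*Proof.* For $|x|\le c$, we have $\log\mathbb E_Pe^{x(F-\mathbb E_PF)}\le Cx^2$. The variational formula for entropy gives $x(\mathbb E_QF-\mathbb E_PF)\le\mathsf K+Cx^2$. Optimizing over $x$ proves part 1.

By the chain rule, $\mathsf K=\sum_i\mathsf K_i$, where $\mathsf K_i$ is the expected divergence of coordinate $i$ given all earlier coordinates. Conditioning only on the earlier coordinates in $J$ can only decrease this divergence, by convexity. Hence $\mathrm{KL}(Q_J\|P_J)\le\sum_{i\in J}\mathsf K_i$, which proves part 2. ∎

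## Appendix B: Moments of an Accepted Sample

Fix $\Delta$, and let $a=\|b\|$ and $u=\min(1,\delta/\tilde\sigma)$. Choose an orthonormal basis of $\mathbb R^s$ in which $b=(a,0,\dots,0)$. For one sample, write $z=(t,z_\perp)$ and $W=\varepsilon-\theta at$. Let $\mathbb E_{\rm acc}$ denote expectation given acceptance. Given acceptance, $z_\perp$ is standard normal and independent of $(t,W)$.

**Lemma B.1 (Accepted Moments).**

1. *We have $\delta^2/3\le\nu\le e^{h^2/2}\delta^2/3$ and $\mathbb P(\mathbb I=1\mid\tilde x,\Delta)\le u$. Moreover, $\omega\ge u^2/4$ and $\omega\asymp(\|f\|^2+\delta^2)/(\tilde\sigma^2+\|f\|^2+\delta^2)$.*
2. *Given acceptance, every linear form $F$ in $(z,z',\varepsilon)$ is centered and satisfies $\|F\|_{\psi_2}^2\lesssim\mathbb E_{\rm acc}F^2\le\mathbb EF^2$.*
3. *Let $\kappa=\mathbb E_{\rm acc}t^2$ and $\tau^2=\mathbb E_{\rm acc}W^2$. Then $\kappa\ge p_\Delta^2/4$ and*

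$$
\frac1\kappa=1+\frac{\theta a^2}{\tilde\sigma^2},\qquad \mathbb E_{\rm acc}[zW]=0,\qquad \tau^2=\omega\tilde\sigma^2,\qquad
\mathbb E_{\rm acc}[t^2W^2]=\kappa\tau^2+O(\kappa^2\omega^2a^2).
$$

*Proof.* Integration by parts gives $\nu=\sigma_\xi^2\int_0^hx^2\phi(x)\,dx/(h\phi(h))$. The bounds on $\nu$ follow from $\phi(h)\le\phi(x)\le\phi(0)$. Hence $\omega\ge\delta^2/(3\tilde\sigma^2+\delta^2)\ge u^2/4$. If $\delta\le\tilde\sigma$, then $\nu\asymp\delta^2$, which gives the order of $\omega$. If $\delta>\tilde\sigma$, both sides of that relation are of order one. The bound on the acceptance probability follows by bounding the density of $\varepsilon$.

Write a linear form as $F=\alpha_F\xi+F^\circ$, where $\alpha_F=\operatorname{Cov}(F,\xi)/\sigma_\xi^2$. The Gaussian variable $F^\circ$ is independent of $\xi$, so acceptance does not affect it. The same integration by parts gives

$$
\mathbb E_{\rm acc}\xi^2=\frac{\nu\sigma_\xi^2}{\sigma_\xi^2+\nu}\gtrsim\min(\delta^2,\sigma_\xi^2)\gtrsim\|\xi\|_{\psi_2}^2,
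$$

where the last norm is conditional on acceptance. This proves part 2. For two linear forms, it also gives

$$
\mathbb E_{\rm acc}[FF']=\operatorname{Cov}(F,F')-\frac{\operatorname{Cov}(F,\xi)\operatorname{Cov}(F',\xi)}{\sigma_\xi^2+\nu}.
$$

Let $D=\tilde\sigma^2+\|f\|^2+\nu$, so that $\theta=\tilde\sigma^2/D$ and $\sigma_\xi^2+\nu=D+a^2$. Since $\operatorname{Cov}(t,\xi)=-a$ and $\operatorname{Cov}(\varepsilon,\xi)=\tilde\sigma^2$,

$$
\kappa=\frac D{D+a^2},\qquad \mathbb E_{\rm acc}[t\varepsilon]=\theta a\kappa,\qquad
\tau^2=\tilde\sigma^2-\frac{\tilde\sigma^4}{D+a^2}-\theta^2a^2\kappa=\omega\tilde\sigma^2.
$$

These give the second moment identities. Also $\kappa\ge\kappa\omega\ge\nu/(\sigma_\xi^2+\nu)\ge h^2/(3+h^2)\ge p_\Delta^2/4$.

Finally, $\mathbb E_{\rm acc}[t^2W^2]-\kappa\tau^2$ is a joint fourth cumulant. It equals $\alpha_t^2\alpha_W^2$ times the fourth cumulant of the accepted $\xi$, and that cumulant is $O((\mathbb E_{\rm acc}\xi^2)^2)$. We have $\operatorname{Cov}(W,\xi)=\theta(\sigma_\xi^2+\nu)$ and $\theta\le\sigma_\xi^2/(\sigma_\xi^2+\nu)$. Therefore

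$$
|\alpha_t\alpha_W|\,\mathbb E_{\rm acc}\xi^2=\frac{a\theta\nu}{\sigma_\xi^2}\le\frac{a\nu}{\sigma_\xi^2+\nu}\le\kappa\omega a.\qquad∎
$$

## Appendix C: The Accepted Regression

In this appendix, $\Delta$ is fixed and satisfies the condition of Theorem 3.1, so $M-s\asymp M$. Put

$$
A=\omega^2a^2,\qquad v=\tau^2/M,\qquad B=\omega\theta a^2/M.
$$

Writing $\mathcal R=\mathcal R(\Delta)$, Lemma B.1 gives

$$
\frac v\kappa=v+B,\qquad \mathcal R=A+\frac{\tau^2(s-1+1/\kappa)}{M-s}\asymp A+sv+B.\tag{4}
$$

### C.1 Exact Representation

Let $\mathbf t,\mathbf W\in\mathbb R^N$ collect the accepted values of $t$ and $W$. Write $Z=(\mathbf t,Z_\perp)$ and $T=Z^\top\mathbf W=(T_1,T_\perp)$. For $N>s$, let $w=(Z^\top Z)^{-1}T=(w_1,w_\perp)$. The update in (2) is $\theta b+w$, so on $\Omega_{\rm post}$,

$$
L=(w_1-\omega a)^2+\|w_\perp\|^2.\tag{5}
$$

Let $g=Z_\perp^\top\mathbf t/\|\mathbf t\|$. Let $H$ and $\mathbf W_\perp$ be the projections of $Z_\perp$ and $\mathbf W$ onto $\mathbf t^\perp$, written in an orthonormal basis of that space. Given $(N,\mathbf t,\mathbf W)$, the vector $g$ and the $(N-1)\times(s-1)$ matrix $H$ are independent and standard Gaussian.

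**Lemma C.1 (Exact Representation).** *Condition on $(N,\mathbf t,\mathbf W)$, with $N>s\ge2$. Then*

$$
w_1=\frac{T_1}{\|\mathbf t\|^2}-\frac{\zeta\|w_\perp\|}{\|\mathbf t\|},\qquad
\|w_\perp\|^2=\frac{\|H^\top\mathbf W_\perp\|^2}{X_1X_2},
$$

$$
T_\perp=H^\top\mathbf W_\perp+\frac{T_1\,g}{\|\mathbf t\|},\qquad \mathrm{RSS}=\|\mathbf W_\perp\|^2X_3.
$$

*Here $\zeta\sim\mathcal N(0,1)$ is independent of $H$, and the marginal laws of the other variables are $X_1\sim\chi^2_{N-s+1}$, $X_2\sim\chi^2_{N-1}$ and $X_3\sim\mathrm{Beta}(\frac{N-s}2,\frac{s-1}2)$.*

*Proof.* Eliminating the first column gives $w_\perp=(H^\top H)^{-1}H^\top\mathbf W_\perp$ and $w_1=T_1/\|\mathbf t\|^2-g^\top w_\perp/\|\mathbf t\|$. Take $\zeta=g^\top w_\perp/\|w_\perp\|$.

In the polar decomposition $H=O(H^\top H)^{1/2}$, rotation invariance makes $O$ uniform and independent of $H^\top H$. Let $y$ be the unit vector along $O^\top\mathbf W_\perp$, and set $X_1=1/(y^\top(H^\top H)^{-1}y)$ and $X_2=y^\top H^\top Hy$. Since $y$ is independent of the Wishart matrix $H^\top H$, these have the stated laws (Muirhead, 1982, Section 3.2). Moreover,

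$$
\|w_\perp\|^2=\|O^\top\mathbf W_\perp\|^2/X_1,\qquad \|H^\top\mathbf W_\perp\|^2=\|O^\top\mathbf W_\perp\|^2X_2.
$$

The formula for $T_\perp$ follows by splitting $\mathbf W$ along $\mathbf t$. Finally, the regression residual is the projection of $\mathbf W_\perp$ onto a uniformly random subspace of dimension $N-s$ in $\mathbb R^{N-1}$. ∎

Define $U=\|H^\top\mathbf W_\perp\|/\sqrt{M(M-s)}$, and set $U=\zeta=0$ if $N\le s$ or $s=1$. When $s=1$, we have $X_3=1$, and all conditions below on $g,H,X_1,X_2$ are omitted. We approximate $L$ by

$$
L_0=\Big(\frac{T_1}{M\kappa}-\omega a-\frac{\zeta U}{\sqrt{M\kappa}}\Big)^2+U^2
\qquad\text{and}\qquad
L_1=\Big\|\frac T{\sqrt{M(M-s)}}-\omega b\Big\|^2.
$$

### C.2 A Regular Event

Let $K=2(C_G+c_1+6)$ and $\epsilon=\sqrt{\ell/M}$. Let $\mathcal G$ be the event on which $N-s\ge cM$, each of the ratios

$$
\frac NM,\qquad\frac{\|\mathbf t\|^2}{M\kappa},\qquad\frac{\|\mathbf W\|^2}{M\tau^2},\qquad\frac{X_1}{M-s},\qquad\frac{X_2}M
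$$

is within $C\epsilon\le1/2$ of one, and

$$
T_1^2\le C\ell M\kappa\tau^2,\quad \zeta^2\le C\ell,\quad \|g\|^2\le C(s+\ell),\quad U^2\le C(s+\ell)v,\quad \sigma_{\min}(H)\ge c\sqrt M.\tag{6}
$$

This event is determined by the accepted sample. Given $N$, the accepted samples are independent. Lemma B.1, Lemma C.1 and the standard inequalities of Appendix A therefore give $\mathbb P(\mathcal G^c\mid\Delta)\le m^{-K}$ for suitable constants.

**Lemma C.2 (Bounds on and off the Regular Event).** *Let $\Lambda=|T_1|/(M\kappa)+|\zeta|\sqrt{v/\kappa}+U$.*

1. *We have $\mathcal G\subseteq\Omega_{\rm post}$.*
2. *On $\mathcal G$, we have $\|w\|\lesssim\Lambda$, $|\sqrt L-\sqrt{L_0}|\lesssim\epsilon\Lambda$ and $\Lambda^2\lesssim\ell\mathcal R$. Also $\|\Lambda\mathbf 1_{\mathcal G}\|_{\psi_2}^2\lesssim sv+B$.*
3. *We have $\mathbb E[(L+L_0+L_1)\mathbf 1_{\mathcal G^c}\mid\Delta]\lesssim m^{-c_1-2}\mathcal R$.*

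*Proof.* For $x=(x_1,x_\perp)$, we have $\|Zx\|^2=(\|\mathbf t\|x_1+g^\top x_\perp)^2+\|Hx_\perp\|^2$. On $\mathcal G$, this gives $\sqrt M\|x_\perp\|\lesssim\|Zx\|$. Since $\|g\|\lesssim\sqrt M$, it then gives $\sqrt{M\kappa}\,|x_1|\lesssim\|Zx\|$. Hence

$$
\lambda_{\min}(G/m)\gtrsim M\kappa/m\ge M^3/(4m^3).\tag{7}
$$

Part 1 follows because $M\ge C$ and $C_G\ge3$.

On $\mathcal G$, Lemma C.1 shows that $T_1/\|\mathbf t\|^2$, $\zeta\|w_\perp\|/\|\mathbf t\|$ and $\|w_\perp\|$ agree with $T_1/(M\kappa)$, $\zeta U/\sqrt{M\kappa}$ and $U$ up to factors $1+O(\epsilon)$. Since $U^2\lesssim Mv$, the pointwise bounds in part 2 follow from (4)–(6).

Given $N\asymp M$, Bernstein's inequality bounds the probability of $|T_1|>x\tau\sqrt{M\kappa}$ by $2\exp\{-c\min(x^2,x\sqrt M)\}$. Only $x\lesssim\sqrt\ell\lesssim\sqrt M$ is possible on $\mathcal G$, so

$$
\|T_1\mathbf 1_{\mathcal G}\|_{\psi_2}^2\lesssim M\kappa\tau^2.\tag{8}
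$$

In addition, $U^2\mathbf 1_{\mathcal G}$ is at most $Cv$ times a $\chi^2_{s-1}$ variable. Together with (4), this proves part 2.

For part 3, equation (2) and the definition of $\Omega_{\rm post}$ give, for every $\Delta$,

$$
L\le2a^2+Cm^{C_G-1}\sum_{i\le m}\varepsilon_i^2.\tag{9}
$$

Since $u\ge p_\Delta\ge1/m$, Lemma B.1 gives

$$
\mathcal R\gtrsim u^4a^2+u^2\tilde\sigma^2/m\ge m^{-4}(a^2+\tilde\sigma^2).\tag{10}
$$

Thus $\|L\|_2\lesssim m^{C_G+4}\mathcal R$. By the triangle inequality over the $m$ samples, the $L^4$ norms of $T_1$, $\|T\|$ and $\|\mathbf W\|$ are $O(m\tau\sqrt\kappa)$, $O(m\tau\sqrt s)$ and $O(m\tau)$. Hence $\|L_0\|_2+\|L_1\|_2\lesssim m^2\mathcal R$. The Cauchy–Schwarz inequality and the choice of $K$ complete the proof. ∎

**Remark C.3.** The restriction $C_G\ge3$ is used only after (7). On $\mathcal D$, we have $M\gtrsim mp/\sqrt\ell$ and $1/\kappa\lesssim\ell\{1+d/(n(\tilde\sigma^2+\delta^2))\}$. Thus (1) implies $M\kappa\gtrsim1$ on $\mathcal D$, and there the first inequality in (7) suffices for every $C_G\ge2$.

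### C.3 Proof of Theorem 3.1

All expectations here are conditional on $\Delta$. Lemma B.1 gives $\mathbb ET_1=0$ and $\mathbb ET_1^2=M\{\kappa\tau^2+O(\kappa^2A)\}$.

Next, $\mathbb E\|\mathbf W\|^2=M\tau^2$, and the contribution of $\mathcal G^c$ to this mean is $O(\tau^2)$ by Cauchy–Schwarz. On $\mathcal G$, we have $\|\mathbf W\|^2-\|\mathbf W_\perp\|^2=T_1^2/\|\mathbf t\|^2\lesssim\ell\tau^2$. Therefore

$$
\mathbb EU^2=\frac{(s-1)\,\mathbb E[\|\mathbf W_\perp\|^2\mathbf 1\{N>s\}]}{M(M-s)}=\{1+O(\epsilon^2)\}\frac{(s-1)\tau^2}{M-s}.
$$

Integrating over $\zeta$ first and using (4), we obtain

$$
\begin{aligned}
\mathbb EL_0&=A+O(A/M)+\frac v\kappa+\Big(1+\frac1{M\kappa}\Big)\mathbb EU^2\\
&=\{1+O(\epsilon^2)\}\Big\{A+\frac{(s-1)\tau^2}{M-s}+\frac{\tau^2}{\kappa(M-s)}\cdot\frac{M-1}M\Big\}
=\{1+O(\epsilon^2)\}\mathcal R.
\end{aligned}
$$

By Lemma C.2, $\|\sqrt L-\sqrt{L_0}\|_2\lesssim\epsilon\sqrt{\mathcal R}$. The triangle inequality proves the theorem. ∎

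## Appendix D: Proof of Theorem 3.2

Let $\eta=(\ell^4/M_*)^{1/8}$, and choose $C_0$ so that $\mathbb P(\mathcal D^c)\le m^{-K}$. Since $\mathbb E[a^2\mathbf 1_{\mathcal D}]\gtrsim s/n$, inequality (10) gives

$$
\bar{\mathcal R}\gtrsim u^4s/n+u^2\tilde\sigma^2/m\ge m^{-4}(s/n+\tilde\sigma^2).\tag{11}
$$

Let $\mathcal A$ be any event determined by $\tilde X$ with $\mathbb P(\mathcal A)\ge m^{-c_1}/2$, and let $Q=\mathbb P(\cdot\mid\mathcal A)$. We prove that

$$
|\mathbb E_QL-\bar{\mathcal R}|\lesssim\eta\bar{\mathcal R}.\tag{12}
$$

This suffices, because $\mathbb E_QL=\mathbb E[\mathcal E\mid\mathcal A]$. Indeed, for large $C$, neither $\{\mathcal E>(1+C\eta)\bar{\mathcal R}\}$ nor $\{\mathcal E<(1-C\eta)\bar{\mathcal R}\}$ can then have probability $m^{-c_1}/2$ or more. Taking $Q=\mathbb P$ gives the claim for $\mathbb EL$.

Under $Q$, the error $\Delta$ and the noises keep their laws and remain independent of $\tilde X$. Since $Q\le2m^{c_1}\mathbb P$, Lemma C.2(3), (9), (11) and Cauchy–Schwarz give

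$$
\mathbb E_Q[L\mathbf 1_{\mathcal D^c}]+\mathbb E_Q[(L+L_1)\mathbf 1_{\mathcal D\cap\mathcal G^c}]\lesssim m^{-2}\bar{\mathcal R}.\tag{13}
$$

### D.1 The Case $u\le M_*^{-1/4}$

Fix $\Delta\in\mathcal D$. Given $\tilde X$, the accepted sample can be generated in two stages. First, put each index in a set $J$ independently with probability $u$. Second, accept $i\in J$ with probability $\mathbb P(\mathbb I_i=1\mid\tilde x_i,\Delta)/u\le1$, and draw its noise from the conditional law given acceptance.

The second stage reads only $(\tilde x_i)_{i\in J}$ and is the same under $Q$ and $\mathbb P$. By data processing and Lemma A.2(2), the relative entropy between the two laws of the accepted sample is at most $u\log(1/\mathbb P(\mathcal A))\lesssim u\ell\le\eta^2$.

The variable $L\mathbf 1_{\mathcal G}$ is a function of the accepted sample. By (5) and Lemma C.2(2), its $\psi_1$ norm under $\mathbb P(\cdot\mid\Delta)$ is $O(\mathcal R)$. Lemma A.2(1) now gives

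$$
\big|\mathbb E_Q[L\mathbf 1_{\mathcal G}\mid\Delta]-\mathbb E[L\mathbf 1_{\mathcal G}\mid\Delta]\big|\lesssim\eta\mathcal R.
$$

Integrating over $\mathcal D$ and applying Theorem 3.1 and (13) proves (12).

### D.2 A Directional Variance Bound

Let $\mathbb H$ be the Hilbert space of functions $y:\Delta\mapsto y_\Delta\in\mathbb R^s$ with $\|y\|_{\mathbb H}^2=\mathbb E_\Delta\|y_\Delta\|^2$. Set $\alpha_\Delta=\{M(M-s)\}^{-1/2}$ on $\mathcal D$ and $\alpha_\Delta=0$ elsewhere. In the original basis of $\mathbb R^s$, where $W=\varepsilon-\theta b^\top z$, define

$$
\psi_\Delta(\tilde x)=\mathbb E[\mathbb IW\mid\tilde x,\Delta],\qquad \Psi_i=\big(\Delta\mapsto\alpha_\Delta\psi_\Delta(\tilde x_i)z_i\big)\in\mathbb H.
$$

The $\Psi_i$ are independent and identically distributed. They are centered by Lemma B.1(3).

**Lemma D.1 (Directional Variance).** *If $\|y\|_{\mathbb H}\le1$, then $m\,\mathbb E\langle y,\Psi_1\rangle_{\mathbb H}^2\lesssim us/(nM_*)$.*

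*Proof.* A centered Gaussian variable conditioned on an interval with midpoint $x$ has mean between $0$ and $x$. Applying this to $\varepsilon$ gives

$$
|\psi_\Delta|\le\mathbb P(\mathbb I=1\mid\tilde x,\Delta)\,(|\tilde x^\top\Delta|+|b^\top z|).
$$

Let $\bar\psi_\Delta=\mathbb E[\psi_\Delta\mid z,\Delta]$. Given $z$, acceptance restricts $\varepsilon'=\varepsilon-f^\top z'$ to an interval with midpoint $b^\top z$. Also, $\mathbb E[\varepsilon\mid\varepsilon']$ is $\varepsilon'$ times a number in $(0,1]$. Hence $|\bar\psi_\Delta|\le\mathbb P(\mathbb I=1\mid z,\Delta)\,|b^\top z|$.

Write $\langle y,\Psi_1\rangle_{\mathbb H}=\mathbb E_\Delta F'_\Delta+\mathbb E_\Delta F''_\Delta$, where

$$
F'_\Delta=\alpha_\Delta(y_\Delta^\top z)\bar\psi_\Delta,\qquad F''_\Delta=\alpha_\Delta(y_\Delta^\top z)(\psi_\Delta-\bar\psi_\Delta).
$$

When we square the bounds on $\psi_\Delta$ and $\bar\psi_\Delta$, one acceptance probability is at most $u$, and the other turns the expectation into $p_\Delta\mathbb E_{\rm acc}$. Lemma B.1(2) and $m\alpha_\Delta^2p_\Delta\lesssim1/M_*$ then give, with norms taken over $\tilde x$,

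$$
m\|F'_\Delta\|_2^2\lesssim\frac u{M_*}\|y_\Delta\|^2\|b\|^2,\qquad
m\|F''_\Delta\|_2^2\lesssim\frac u{M_*}\|y_\Delta\|^2(\|b\|^2+\|f\|^2).\tag{14}
$$

The Minkowski and Cauchy–Schwarz inequalities give $m\|\mathbb E_\Delta F'_\Delta\|_2^2\lesssim us/(nM_*)$. If $k=0$, then $F''_\Delta=0$ and the proof is complete.

Suppose that $k\ge1$, and let $\hat f=f/\|f\|$. Then $F''_\Delta$ is a function of $(z,\hat f^\top z')$ with mean zero given $z$. Let $\Pi_f$ be the orthogonal projection onto the space of such functions.

Take any $\varphi(z,z')$ with $\|\varphi\|_2=1$. Its Hermite expansion in $z'$ has symmetric coefficient tensors $\Upsilon_j(z)$, normalized so that $\sum_{j\ge0}\mathbb E\|\Upsilon_j\|^2=1$. The coefficient of $\varphi$ along the normalized Hermite polynomial of degree $j$ in $\hat f^\top z'$ is $\langle\Upsilon_j,\hat f^{\otimes j}\rangle$. Therefore

$$
\|\Pi_f\varphi\|_2^2=\sum_{j\ge1}\mathbb E\langle\Upsilon_j,\hat f^{\otimes j}\rangle^2\le\sum_{j\ge1}\mathbb E\|\Upsilon_j(\hat f,\cdot,\dots,\cdot)\|^2=\hat f^\top\Theta\hat f,
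$$

where $\Theta\succeq0$ depends only on $\varphi$ and $\operatorname{tr}\Theta\le1$. By (14) and Cauchy–Schwarz,

$$
m\langle\varphi,\mathbb E_\Delta F''_\Delta\rangle^2\le m\big(\mathbb E_\Delta\|\Pi_f\varphi\|_2\|F''_\Delta\|_2\big)^2
\lesssim\frac u{M_*}\mathbb E\big[\|b\|^2+f^\top\Theta f\big]\lesssim\frac{us}{nM_*}.
$$

The last step uses $\operatorname{Cov}(f)\preceq CI_k/n$. Taking the supremum over $\varphi$ proves the lemma. ∎

### D.3 The Case $u>M_*^{-1/4}$

**Reduction to $L_1$.** Fix $\Delta\in\mathcal D$. Since $\omega\ge u^2/4$, we have $B=\theta A/(\omega M)\le4A/\sqrt M$. Both $\sqrt{L_0}$ and $\sqrt{L_1}$ are norms of vectors in $\mathbb R^2$. The vector for $L_1$ has coordinates $\alpha_\Delta T_1-\omega a$ and $\alpha_\Delta\|T_\perp\|$. On $\mathcal G$, Lemma C.1, (4) and (6) bound the three differences between these vectors:

$$
\begin{aligned}
\frac{\zeta^2U^2}{M\kappa}&\lesssim\frac{\ell(s+\ell)(v+B)}M\lesssim\frac{\ell^2sv}M+\ell B,\\
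T_1^2\Big(\frac1{M\kappa}-\alpha_\Delta\Big)^2&\lesssim\ell\kappa v\Big\{\Big(\frac1\kappa-1\Big)^2+\frac{s^2}{M^2}\Big\}\le\ell B+\frac{\ell sv}M,\\
(U-\alpha_\Delta\|T_\perp\|)^2&\le\frac{\alpha_\Delta^2\|g\|^2T_1^2}{\|\mathbf t\|^2}\lesssim\frac{\ell^2sv}M.
\end{aligned}
$$

With Lemma C.2(2), these give $(\sqrt L-\sqrt{L_1})^2\lesssim(\ell^2/M+\ell/\sqrt M)\mathcal R\lesssim\eta^2\mathcal R$ on $\mathcal G$. Let $F=\mathbb E[L_1\mathbf 1_{\mathcal D}\mid\tilde X]$. By (13) and the triangle inequality,

$$
\big|(\mathbb E_QL)^{1/2}-(\mathbb E_QF)^{1/2}\big|\lesssim\eta\bar{\mathcal R}^{1/2}.
$$

Taking $Q=\mathbb P$ and using Theorem 3.1 shows that $\mathbb EF=\{1+O(\eta)\}\bar{\mathcal R}$. Hölder's inequality gives $\mathbb E_Q|F-\mathbb EF|\le\mathbb P(\mathcal A)^{-1/\ell}\|F-\mathbb EF\|_\ell$, and the first factor is bounded. Thus (12) follows once we prove

$$
\|F-\mathbb EF\|_\ell\lesssim\eta\bar{\mathcal R}.\tag{15}
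$$

**Martingale decomposition.** Define $\Psi_0=(\Delta\mapsto-\omega b\mathbf 1_{\mathcal D})$ and

$$
\Xi_j=\sum_{i=0}^j\Psi_i,\qquad Y_j=2\sum_{i=1}^j\langle\Xi_{i-1},\Psi_i\rangle_{\mathbb H},\qquad
V_i=\mathbb E[\alpha_\Delta^2\mathbb I_iW_i^2\|z_i\|^2\mid\tilde x_i].
$$

Then $(Y_j)$ is a martingale, the $V_i$ are independent, and $\|\Psi_i\|_{\mathbb H}^2\le V_i$ for $i\ge1$. The summands of $T=\sum_i\mathbb I_iW_iz_i$ are independent given $(\Delta,\tilde X)$. Expanding the square therefore gives

$$
F=\|\Psi_0\|_{\mathbb H}^2+\sum_{i=1}^mV_i+Y_m.\tag{16}
$$

**The diagonal terms.** For $q\ge2$, the Minkowski and Jensen inequalities and Lemma B.1(2) give

$$
m^{1/q}\|V_1\|_q\lesssim q^2\,\mathbb E_\Delta\big[\alpha_\Delta^2M^{1/q}s\tau^2\big]\lesssim q^2M_*^{1/q-1}\bar{\mathcal R}.
$$

Taking $q=2$ and $q=\ell$ yields $\sqrt m\|V_1\|_2\lesssim\bar{\mathcal R}/\sqrt{M_*}$ and $\|\max_iV_i\|_\ell\lesssim\ell^2\bar{\mathcal R}/M_*$. By Lemma A.1,

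$$
\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_\ell\lesssim\Big(\sqrt{\frac\ell{M_*}}+\frac{\ell^3}{M_*}\Big)\bar{\mathcal R}\lesssim\eta\bar{\mathcal R}.\tag{17}
$$

**The martingale.** Let $\Xi^*$ be the $L^{2\ell}$ norm of $\max_j\|\Xi_j\|_{\mathbb H}$, which is finite by the moment bound above. By Lemma D.1, the predictable quadratic variation of $(Y_j)$ is at most $C\max_j\|\Xi_j\|_{\mathbb H}^2\,us/(nM_*)$. By (11) and the assumption on $u$,

$$
\frac{\ell us}{nM_*}\lesssim\frac{\ell\bar{\mathcal R}}{u^3M_*}\le\eta^2\bar{\mathcal R}.
$$

The increments are at most $2\max_j\|\Xi_j\|_{\mathbb H}\max_iV_i^{1/2}$. Lemma A.1 and Cauchy–Schwarz now give

$$
\big\|\max_j|Y_j|\big\|_\ell\lesssim\Xi^*\Big(\eta+\frac{\ell^2}{\sqrt{M_*}}\Big)\bar{\mathcal R}^{1/2}\lesssim\eta\,\Xi^*\bar{\mathcal R}^{1/2}.\tag{18}
$$

Finally, $\|\Xi_j\|_{\mathbb H}^2\le\|\Psi_0\|_{\mathbb H}^2+\sum_iV_i+Y_j$. The first two terms together have mean $\mathbb EF\lesssim\bar{\mathcal R}$. Thus (17) and (18) give $(\Xi^*)^2\lesssim\bar{\mathcal R}+\Xi^*\bar{\mathcal R}^{1/2}$, so $\Xi^*\lesssim\bar{\mathcal R}^{1/2}$. Substituting (17) and (18) into (16) proves (15) and the theorem. ∎

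## Appendix E: Risk Rates

### E.1 Proof of Corollary 3.3

We have $p_\Delta\asymp\min(1,h)$ and $r^2\lesssim(d+\ell)/n$. Hence $M_*\gtrsim mp/\sqrt{1+\ell/d}$. Since $s\le d$, we also have $s\sqrt{1+\ell/d}\le s+\ell$. Consequently, for $j\in\{1,4\}$,

$$
\frac{M_*}{s+\ell^j}\gtrsim\frac{mp}{s+\ell^{j+1/2}}.\tag{19}
$$

With $j=4$ and a large constant in the sample condition, Theorem 3.2 gives $\mathcal E\asymp\bar{\mathcal R}$ with the stated probability. On $\mathcal D$,

$$
\mathcal R\asymp\omega^2a^2+\omega(s\tilde\sigma^2+a^2)/M,\tag{20}
$$

because replacing $\theta$ by one adds only $\omega^2a^2/M$.

Let $\rho_b=na^2/s$, $\rho_f=n\|f\|^2/k$ and $\rho=n(a^2+\|f\|^2)/d$, with $\rho_f=1$ if $k=0$. By Lemma B.1(1) and $p_\Delta\asymp\min(1,h)$,

$$
\min(1,\rho_f)\lesssim\omega/\bar\omega\lesssim1+\rho_f,\qquad
\min(1,\rho)\lesssim p/p_\Delta\lesssim1+\rho.\tag{21}
$$

The variables $\rho_b,\rho_f,\rho$ have bounded moments, so (20), (21) and Hölder's inequality give the upper bound in (3). With probability at least $1/2$, all three exceed a constant and $\Delta\in\mathcal D$. This gives the lower bound.

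Now suppose that $mp\le cs$. With probability at least $4/5$, both $\rho_b$ and $\rho$ exceed a constant. On this event, $a^2\gtrsim s/n$ and $M\le Cmp\le s/2$. Markov's inequality then gives $N<s$ with conditional probability at least $1/2$, in which case $L=a^2$. ∎

### E.2 Agreement with the Earlier Rate

We have $\bar\omega\asymp k/(n\tilde\sigma^2+k)+u^2$. Hence the rate in Theorem 1.1 of Sheen and Zhou has the order of

$$
\frac sn\bar\omega^2+\frac{s\bar\omega\tilde\sigma^2g_k}{mp}.\tag{22}
$$

With $x=1/(n\max(\tilde\sigma^2,\delta^2))$, their factor $g_k$ equals $1+x$, $1+\sqrt x$, $\log(e+x)$ and $1$ for $k=0$, $k=1$, $k=2$ and $k\ge3$, respectively. Since $1\le g_k\le2(1+x)$, expression (22) is at most a constant multiple of (3).

For the converse, we bound $s\bar\omega/(nmp)$ by a constant multiple of (22).

- If $n\tilde\sigma^2\ge1$, it is at most the second term.
- If $\delta\ge\tilde\sigma$, or if $k\ge1$ and $n\tilde\sigma^2<1$, then $\bar\omega\ge1/2$ and it is at most twice the first term.
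- If $k=0$ and $\delta<\tilde\sigma$, then $\tilde\sigma^2g_0=\tilde\sigma^2+1/n$ and the two expressions coincide.

## Appendix F: Proofs for Bias Removal and Tuning

### F.1 Proof of Theorem 5.1

Fix $\Delta$. On $\mathcal G$, Lemma C.1 and $\tau^2=\omega\tilde\sigma^2$ give

$$
\frac{\hat\omega}\omega=\frac{\|\mathbf W\|^2-T_1^2/\|\mathbf t\|^2}{(N-1)\tau^2}\cdot\frac{(N-1)X_3}{N-s}.
$$

For each fixed $q$, the deviation of either factor from one, restricted to $\mathcal G$, has $L^q$ norm $O(M^{-1/2})$. For the first factor, this follows from Bernstein's inequality given $N$ and from (8). For the second, note that $X_3$ is a $2$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^{N-1}$, and that its mean is $(N-s)/(N-1)\gtrsim1$. Hence

$$
\|(\hat\omega-\omega)\mathbf 1_{\mathcal G}\|_8\lesssim\omega/\sqrt M.\tag{23}
$$

The definition of $\hat\theta$ implies

$$
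\frac\theta{\hat\theta}\le1+\sqrt N\,|\hat\omega-\omega|,\qquad |\hat\theta-\theta|\le|\hat\omega-\omega|+\frac{2\omega}{\sqrt N}.
$$

The second bound uses the fact that $\theta<N^{-1/2}\le1/2$ forces $\omega\ge1/2$.

On $\mathcal G$, we have $L^{\rm ex}=\|(\theta-\hat\theta)b+w\|^2/\hat\theta^2$. By (23), Lemma C.2(2) and Hölder's inequality,

$$
\mathbb E[L^{\rm ex}\mathbf 1_{\mathcal G}\mid\Delta]\lesssim\frac{A/M+sv+B}{\theta^2}=\frac{\omega(s\tilde\sigma^2+a^2)}{\theta^2M}.
$$

The right side is at least $cm^{-3}(a^2+\tilde\sigma^2)$. Since $\hat\theta^{-2}\le m$, inequality (9) holds for $L^{\rm ex}$ with one extra factor of $m$. Cauchy–Schwarz and $\mathbb P(\mathcal G^c\mid\Delta)\le m^{-K}$ therefore absorb the contribution of $\mathcal G^c$. This proves the first claim.

For the second claim, (19) with $j=1$ shows that the first claim applies throughout $\mathcal D$. Since $\delta\le\tilde\sigma$, we have $\nu\lesssim\tilde\sigma^2$, and so $1/\theta\lesssim\{1+k/(n\tilde\sigma^2)\}(1+\rho_f)$. Integrating with (21) and Hölder's inequality gives the stated bound on $\mathcal D$. That bound is at least $cm^{-3}(s/n+\tilde\sigma^2)$, so the contribution of $\mathcal D^c$ is absorbed in the same way as that of $\mathcal G^c$. ∎

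### F.2 Proof of Theorem 5.2

Since $\ell/d\to0$, we have $r^2=(1+o(1))R_{\rm pre}$, and $a^2/R_{\rm pre}\to1$ in probability. Also $\tilde\sigma^2/R_{\rm pre}\to0$ and $\delta^2/\tilde\sigma^2\le2\pi(d/m)^{3/2}\to0$.

Because $2\Phi(h)-1\sim h\sqrt{2/\pi}$ as $h\to0$, it follows that $M_*/d\to2$ and that $M/d\to2$ in probability. Thus Theorem 3.2 applies with $\gamma=1/2$ and has vanishing relative error.

Uniformly on $\mathcal D$, Lemma B.1(1) gives $\omega\tilde\sigma^2=\theta\nu=(1+o(1))\delta^2/3$. Moreover,

$$
\frac{\omega^2a^2}{\delta^2}\lesssim\frac{\delta^2R_{\rm pre}}{\tilde\sigma^4}\le\frac{2\pi d}m\to0,\qquad
\frac{\theta a^2}{d\tilde\sigma^2}\lesssim\frac1{\sqrt d}\to0.
$$

Hence $\mathcal R=(\delta^2/3)\{d/(M-d)+o(1)\}$ uniformly on $\mathcal D$. The ratio $d/(M-d)$ is bounded on $\mathcal D$ and tends to one in probability. Therefore $\bar{\mathcal R}=(1+o(1))\delta^2/3$, which is the stated value. ∎

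### F.3 Proof of Theorem 5.3

Give $\beta^*$ the prior $\mathcal N(0,\tau_0^2I_d)$. Conditional on the pre-training data and the procedure's random seed, $\beta^*$ is Gaussian with covariance $\Gamma_0=(n\Gamma^{-1}+\tau_0^{-2}I_d)^{-1}$, and the queries are fixed.

The decisions are constant on each open cell cut out by the at most $2m$ hyperplanes $x_i^\top\beta=y_i\pm\delta_i$. The hyperplanes themselves have probability zero. There are at most $\sum_{j\le d}\binom{2m}j\le(2em/d)^d$ cells, so the decisions have conditional entropy at most $d\log(2em/d)$.

The differential entropy of $\Sigma_1^{1/2}\beta^*$, given everything the procedure observes, is therefore at least

$$
\tfrac12\log\det(2\pi e\,\Sigma_1\Gamma_0)-d\log(2em/d).
$$

Let $R$ be the procedure's risk averaged over the prior. By the Gaussian maximum entropy bound, the same entropy is at most $\frac d2\log(2\pi eR/d)$. Thus $R\ge d\det(\Sigma_1\Gamma_0)^{1/d}\{d/(2em)\}^2$. Letting $\tau_0\to\infty$ proves the first inequality. The second holds because all eigenvalues of $\Sigma_1\Gamma$ are of order one on $\Omega_{\rm pre}$. ∎
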